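# A Short Proof of the MDL/Maximum Likelihood Dichotomy in Lossy Data Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

The dichotomy theorem of Madiman, Harrison and Kontoyiannis concerns a finite-alphabet memoryless source of full support, compressed at positive rate, whose optimal reproduction distribution is unique and has full support. It says that lossy Minimum Description Length (MDL) estimates eventually stay in the simplest model containing the optimum. If that model is lower-dimensional and a technical condition holds, the pseudo maximum likelihood estimate leaves it infinitely often.

We give a short, self-contained proof. The backward channel turns the comparison between codebook distributions into an ordinary likelihood ratio, which one relative entropy bounds over the whole simplex. The MDL estimates therefore never have to be located.

The technical condition is needed only for the maximum likelihood half. We use an explicit condition, which for affine models is necessary as well as sufficient. Under its first-order form, we also show that the exact lossy maximum likelihood estimate overfits.

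## 1 Introduction

Roughly speaking, choosing a lossy code from data amounts to estimating a distribution on the reproduction alphabet. Madiman, Harrison and Kontoyiannis [1] develop this point of view, and ask whether such estimates can detect that the best distribution belongs to a simple model.

To be specific, let $\{X_n\}$ be i.i.d. with distribution $P$ on an alphabet $A$ of size $m$, and let $\hat P_n$ be the empirical distribution of $X_1^n$. The reproduction alphabet is also $A$, and $\Theta$ is the simplex of distributions on it. Fix a distortion measure $\rho:A\times A\to[0,b]$ and a level $D$ at which codes exist, that is, $\min_y\rho(x,y)\le D$ for all $x$. The idealized code-length of $Q\in\Theta$ is
$$\mathcal L_n(Q)=-\log Q^n\Big\{y_1^n:\ \sum_{i=1}^n\rho(X_i,y_i)\le nD\Big\}.$$
Logarithms are natural; the base does not affect the estimates. For $\mu,Q\in\Theta$ and $\lambda\ge0$, put
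$$Z_{Q,\lambda}(x)=\sum_yQ(y)e^{-\lambda\rho(x,y)},\qquad F(\mu,Q,\lambda)=-\lambda D-\sum_x\mu(x)\log Z_{Q,\lambda}(x),$$
and define the rate function by its usual dual formula,
$$R(\mu,Q)=\sup_{\lambda\ge0}F(\mu,Q,\lambda).\tag{1}$$
This is the limiting coding rate used in [1]: for a memoryless source with law $\mu$, it equals $\liminf_n\mathcal L_n(Q)/n$ with probability one (w.p.1) [6, Proposition 1 and Theorem 2].

Given models $L_1\subset\dots\subset L_s\subset L_{s+1}=\Theta$, let $k(Q)=\min\{i:Q\in L_i\}$. The four estimates of [1] are any minimizers over $\Theta$ of the following criteria:
$$\begin{aligned}
\hat\theta_n^{\rm LML}&:\ \mathcal L_n(Q), &\qquad \hat\theta_n^{\rm LMDL}&:\ \mathcal L_n(Q)+\tfrac12k(Q)\log n,\\
\tilde\theta_n^{\rm LML}&:\ nR(\hat P_n,Q), &\qquad \tilde\theta_n^{\rm LMDL}&:\ nR(\hat P_n,Q)+\tfrac12k(Q)\log n.
\end{aligned}$$
Those in the second row are called pseudo-estimates. As in [1], we assume throughout that $P\in\mathbb S(D)$. This means that

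- $D<D_{\max}(P)=\min_yE_P\,\rho(X,y)$;
- $R(P,\cdot)$ has a unique minimizer $Q^*$;
- $P$ and $Q^*$ have full support.

Write $s^*=k(Q^*)$ and $L=L_{s^*}$.

The dichotomy theorem [1, Theorem 2] assumes that $L$ has dimension less than $m-1$, together with a technical condition that is not stated there. It concludes that, w.p.1, both MDL estimates eventually lie in $L$, while $\tilde\theta_n^{\rm LML}\notin L$ infinitely often (i.o.).

We prove the two MDL assertions without either of these assumptions. We prove the remaining assertion under an explicit condition $(*)$, which holds for every lower-dimensional $C^1$ model apart from, possibly, those with one exceptional tangent space. For the affine models that motivate [1], and more generally for analytic ones, $(*)$ is also necessary. So for these models no other technical condition can give a stronger theorem.

The only earlier proof we know of is that of Madiman and Kontoyiannis [2]. We have not had access to the full text of that report, and rely on its description in [1]. It is a detailed asymptotic analysis resting on the expansions of [3][4], fine large deviation bounds, and a vector law of the iterated logarithm. Consistency of the estimates is established separately, by epi-convergence [5]. None of these results is used here. Our proof consists of three short lemmas and a few lines combining them. Its only probabilistic inputs are the central limit theorem, the Berry–Esseen inequality, and the scalar law of the iterated logarithm (LIL).

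The ingredients are classical. The backward channel and its optimality conditions are in [7], and these conditions were used for pointwise converses in [8]. Tilting followed by normal approximation goes back at least to [9]; it is applied to distortion balls in [3][4], and our summation over intervals is that of [10, Lemma 47]. Comparing a penalty with the LIL is the method of [11]. The simplification comes from comparing *every* $Q$ with $Q^*$ at one fixed value of $\lambda$, which gives bounds valid on the whole simplex.

## 2 Inference and the Backward Channel

We assume for now that $D>E_P\min_y\rho(X,y)$. The case of equality is easier, and is treated at the end of the proof of Theorem 1. Constants $C$ depend only on $P$, $\rho$ and $D$. Derivatives on $\Theta$ are taken along $T=\{u\in\mathbb R^A:\sum_yu(y)=0\}$.

Given $x$, let $Y$ have the tilted law
$$Q(y)e^{-\lambda\rho(x,y)}/Z_{Q,\lambda}(x).\tag{2}$$
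Let $M(\mu,Q,\lambda)$ and $V(\mu,Q,\lambda)$ be the mean and the variance of $\rho(x,Y)$, each averaged over $x\sim\mu$. Both are continuous on $\Theta\times\Theta\times[0,\infty)$, and
$$\partial_\lambda F=M-D,\qquad \partial_\lambda^2F=-V.$$
In particular, $R=F$ wherever $M=D$.

If $V(P,Q,\lambda)=0$, then every $\rho(x,\cdot)$ is constant on the support of $Q$, so $M=E_P\,\rho(X,y)$ for any $y$ in that support. Thus
$$V(P,Q,\lambda)=0\quad\Longrightarrow\quad M(P,Q,\lambda)\ge D_{\max}(P)>D.\tag{3}$$

Now $M(P,Q^*,0)\ge D_{\max}(P)>D$, while $M(P,Q^*,\lambda)\to E_P\min_y\rho(X,y)<D$ as $\lambda\to\infty$. Hence $M(P,Q^*,\lambda^*)=D$ for some $\lambda^*>0$, and $V>0$ there by (3). By the implicit function theorem, the equation $M=D$ has a real-analytic solution $\lambda(\mu,Q)$ near $(P,Q^*)$, with $\lambda(P,Q^*)=\lambda^*$. In that neighborhood
$$R(\mu,Q)=F(\mu,Q,\lambda(\mu,Q)).\tag{4}$$
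So $R$ is analytic there. Since $\partial_\lambda F=0$ in (4), the first derivatives of $R$ are those of $F$.

Write $K(x,y)=e^{-\lambda^*\rho(x,y)}$, write $Z_u(x)=\sum_yK(x,y)u(y)$ for any vector $u$, and set
$$W(x|y)=\frac{P(x)K(x,y)}{Z_{Q^*}(x)},\qquad \bar\rho(y)=\sum_xW(x|y)\rho(x,y).$$
At $(P,Q^*,\lambda^*)$ we have $\partial F/\partial Q(y)=-\sum_xW(x|y)$. Because $Q^*$ is an interior minimizer, this sum does not depend on $y$. Averaging over $y\sim Q^*$ shows that $\sum_xW(x|y)=1$. So $W$ is a channel, the *backward channel*, and for every $Q\in\Theta$,
$$QW(x):=\sum_yQ(y)W(x|y)=P(x)\frac{Z_Q(x)}{Z_{Q^*}(x)}\tag{5}$$
is a probability distribution.

**Lemma 1 (Global Comparison)** *For all $\mu$ in a neighborhood of $P$ and all $Q\in\Theta$,*
$$F(\mu,Q,\lambda^*)\ge R(\mu,Q^*)-C|\mu-P|^2.$$

*Proof.* By (5) and the nonnegativity of relative entropy,
$$F(\mu,Q^*,\lambda^*)-F(\mu,Q,\lambda^*)=\sum_x\mu(x)\log\frac{QW(x)}{P(x)}\le\sum_x\mu(x)\log\frac{\mu(x)}{P(x)}.$$
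The right side and the difference $R(\mu,Q^*)-F(\mu,Q^*,\lambda^*)$ do not involve $Q$. Both are nonnegative, smooth near the interior point $P$, and zero at $P$. Hence both are $O(|\mu-P|^2)$. ∎

The next lemma is needed only for maximum likelihood.

**Lemma 2 (Smoothness)** *The Hessian of $R(P,\cdot)$ at $Q^*$ is positive definite. For $\mu$ near $P$, the function $R(\mu,\cdot)$ has a unique minimizer $q(\mu)$, and $q$ is real-analytic.*

*Proof.* Let $Q_t=Q^*+tu$ with $0\ne u\in T$. Differentiating (4) twice gives, at $t=0$,
$$\frac{d^2}{dt^2}R(P,Q_t)=\sum_xP(x)\frac{Z_u(x)^2}{Z_{Q^*}(x)^2}+\frac{\big(\frac{d}{dt}M(P,Q_t,\lambda^*)\big)^2}{V(P,Q^*,\lambda^*)}.\tag{6}$$
Suppose both terms vanish. Then $Z_u=0$, so $F(P,Q_t,\lambda^*)$ is constant in $t$, and $M(P,Q_t,\lambda^*)=\sum_yQ_t(y)\bar\rho(y)$ is affine in $t$. Its slope is zero, so it is identically $D$. Therefore $R(P,Q_t)=R(P,Q^*)$ for small $t$, contradicting the uniqueness of $Q^*$.

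The implicit function theorem, applied to $\nabla_QR=0$, now gives a strict local minimizer $q(\mu)$ that is analytic in $\mu$. By (1), $R(\mu,\cdot)$ is convex, so $q(\mu)$ is its only global minimizer. ∎

## 3 A Bound on Lossy Code-Lengths

To pass from $R$ to $\mathcal L_n$ we must account for a term $\frac12\log n$, which is as large as a step of the penalty. We use the Berry–Esseen inequality [12, §XVI.5] in the following form. Let $S$ be a sum of independent variables, each within $b$ of its mean, with $\sigma^2=\operatorname{Var}S>0$. Let $G$ be Gaussian with the same mean and variance. Then for every interval $I$,
$$|\Pr(S\in I)-\Pr(G\in I)|\le\beta/\sigma,\tag{7}$$
where $\beta$ is an absolute constant times $b$.

**Lemma 3 (Code-Lengths)** *If $n$ is large enough and $\hat P_n$ is close enough to $P$, then for all $Q\in\Theta$ and $\lambda\in[\lambda^*/2,2\lambda^*]$,*
$$\mathcal L_n(Q)\ge nF(\hat P_n,Q,\lambda)+\tfrac12\log n-C.\tag{8}$$
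*If moreover $M(\hat P_n,Q,\lambda)=D$, then*
$$\mathcal L_n(Q)\le nR(\hat P_n,Q)+\tfrac12\log n+C.\tag{9}$$

*Proof.* Fix the data. Draw independent $Y_i$ from (2) with $x=X_i$, and put $S=\sum_i\rho(X_i,Y_i)-nD$. With $F,M,V$ evaluated at $(\hat P_n,Q,\lambda)$, the sum $S$ has mean $n(M-D)$ and variance $\sigma^2=nV\le nb^2$. Changing measure gives
$$\mathcal L_n(Q)=nF-\log\Gamma,\qquad \Gamma=E\big[e^{\lambda S}\mathbf 1\{S\le0\}\big].\tag{10}$$
By (3), the continuous function $\max\{M-D,V\}$ is positive on the compact set $\{P\}\times\Theta\times[\lambda^*/2,2\lambda^*]$. So it is at least some fixed $\epsilon>0$ whenever $\hat P_n$ is near $P$.

If $M-D\ge\epsilon$, Chebyshev's inequality gives $\Gamma\le\Pr(S\le0)\le b^2/(\epsilon^2n)$. Otherwise $\sigma^2\ge\epsilon n$. By (7), each interval $(-j-1,-j]$ then has probability at most $(1+\beta)/\sigma$, so
$$\Gamma\le\frac{1+\beta}{\sqrt{\epsilon n}}\sum_{j\ge0}e^{-\lambda j}.$$
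In both cases (8) follows.

If $M=D$, then $ES=0$ and $\sigma^2\ge\epsilon n$. Put $a=5(1+\beta)$. Once $\sigma\ge a$, the density of $G$ exceeds $1/(5\sigma)$ on $[-a,0]$, so (7) gives $\Pr(-a\le S\le0)\ge1/\sigma$. Thus $\Gamma\ge e^{-\lambda a}/(b\sqrt n)$. Since $F=R$ here, this proves (9). ∎

## 4 Examples: Dimension vs. Overfitting

Low dimension alone does not force overfitting, as Example 2 will show. The technical condition we use says that $q$ leaves $L$ at some finite order.

> $(*)$ There is a real function $g$, defined near $Q^*$ and vanishing on $L$ there, such that
> $$g(q(P+v))=h(v)+o(|v|^r)\quad\text{as }v\to0\text{ in }T,$$
> where $h$ is a nonzero homogeneous polynomial on $T$ of some degree $r\ge1$.

The rest of this section shows how little $(*)$ adds to the dimension hypothesis. It is not needed in the proof of Theorem 1.

We understand dimension in the sense of manifolds. Some such regularity is unavoidable, since the possible values of an estimate form a countable set. Let $J$ be the derivative of $q$ at $P$, and let
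$$U=\Big\{u\in T:\ \sum_yu(y)\bar\rho(y)=0\Big\},\qquad\text{so that }\dim U\ge m-2.$$

**Proposition 1 (Dimension)** *Suppose that, near $Q^*$, the set $L$ lies in a $C^1$ submanifold $\Sigma\subset\Theta$ of dimension less than $m-1$. Then $(*)$ holds with $r=1$ and $g\in C^1$, except possibly when $U$, the range of $J$, and the tangent space of $\Sigma$ at $Q^*$ all coincide. In particular, it holds if $J$ is invertible, if $\bar\rho$ is constant, or if $\dim\Sigma<m-2$.*

*Proof.* For small $u\in U$, put $Q=Q^*+u$ and $\mu=QW=P+uW$. By (5), $\mu(x)K(x,y)/Z_Q(x)=W(x|y)$. So at $(\mu,Q,\lambda^*)$ we have $M=\sum_yQ(y)\bar\rho(y)=D$, and $\partial F/\partial Q(y)=-1$ for all $y$. Thus $Q$ is a critical point of the convex function $R(\mu,\cdot)$, and
$$q(P+uW)=Q^*+u.\tag{11}$$
It follows that the range of $J$ contains $U$.

Locally, $\Sigma$ is the zero set of $C^1$ functions $g_i$ whose derivatives at $Q^*$ have the tangent space as their common kernel. If some $g_i'(Q^*)J\ne0$, take this linear form as $h$. Otherwise the range of $J$ lies in the tangent space, which has dimension at most $m-2$, and the three spaces coincide. ∎

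**Example 1. Hamming Distortion.** Here the equations $\sum_xW(x|y)=1$ force $P(x)/Z_{Q^*}(x)$ to be constant, so $\bar\rho$ is constant. Hence $(*)$ holds for every lower-dimensional $C^1$ model. This covers the Bernoulli example of [1].

**Example 2. A Model That Is Not Overfitted.** Let $m=3$ and $\rho=-\log K$ entrywise, with rows indexed by $x$, where
$$K=\frac13\begin{pmatrix}3&1&2\\1&3&2\\1&3&2\end{pmatrix},\qquad P=\big(\tfrac12,\tfrac14,\tfrac14\big),\qquad D=\tfrac16\log3+\tfrac13\log\tfrac32.$$
Then $0<D<D_{\max}(P)=\log\frac32$. Take $Q^*$ uniform and $\lambda^*=1$. The vectors $W(\cdot|y)$ are $(\frac34,\frac18,\frac18)$, $(\frac14,\frac38,\frac38)$ and $P$, and
$$\bar\rho=\big(\tfrac14\log3,\ \tfrac14\log3,\ \log\tfrac32\big).$$
So $M=D$, and $Q^*$ is a critical point, hence optimal. The kernel of $K$ is spanned by $(1,1,-2)$, which is not orthogonal to $\bar\rho$. The Hessian (6) is therefore positive definite, $Q^*$ is unique, and $P\in\mathbb S(D)$.

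The last two rows of $K$ agree, so $q(\mu)$ depends only on $\mu(1)$. By (11),
$$q(\mu)=Q^*+(2\mu(1)-1)(1,-1,0)$$
near $P$. Thus $\tilde\theta_n^{\rm LML}$ eventually stays in the one-dimensional model $\{Q:Q(3)=\frac13\}$, w.p.1.

## 5 The Dichotomy Theorem

**Theorem 1 (Dichotomy)** *Let $P\in\mathbb S(D)$. Then:*

1. *If $(*)$ holds, $\tilde\theta_n^{\rm LML}\notin L_{s^*}$ i.o., w.p.1.*
2. *$\tilde\theta_n^{\rm LMDL}\in L_{s^*}$ eventually, w.p.1.*
3. *$\hat\theta_n^{\rm LMDL}\in L_{s^*}$ eventually, w.p.1.*

*If $L_{s^*}$ coincides near $Q^*$ with the common zero set of finitely many real-analytic functions, for instance with an affine set, then $(*)$ is also necessary for the conclusion of 1.*

*Proof of 2 and 3.* The LIL, applied to each letter, gives $n|\hat P_n-P|^2=O(\log\log n)$ w.p.1. So by Lemma 1, w.p.1 and uniformly over $Q\in\Theta$,
$$nR(\hat P_n,Q)\ \ge\ nF(\hat P_n,Q,\lambda^*)\ \ge\ nR(\hat P_n,Q^*)-O(\log\log n).$$
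Apply (8) to $Q$ with $\lambda=\lambda^*$, and (9) to $Q^*$ with $\lambda=\lambda(\hat P_n,Q^*)$. The two terms $\frac12\log n$ cancel, leaving
$$\mathcal L_n(Q)\ge\mathcal L_n(Q^*)-O(\log\log n),$$
again uniformly in $Q$. Every $Q\notin L$ has a penalty at least $\frac12\log n$ greater than that of $Q^*$. Eventually, then, $Q^*$ is strictly better than all such $Q$ under both penalized criteria.

*Proof of 1.* By Lemma 2, $\tilde\theta_n^{\rm LML}=q(\hat P_n)$ whenever $\hat P_n$ is near $P$. By the central limit theorem, $\sqrt n(\hat P_n-P)$ converges in law to a Gaussian vector $\xi$, which has a density on $T$ because $P$ has full support. So $(*)$ gives
$$n^{r/2}g(q(\hat P_n))\longrightarrow h(\xi)\quad\text{in law},$$
the left side being defined with probability tending to one. The zero set of a nonzero polynomial has Lebesgue measure zero, so $\Pr(h(\xi)=0)=0$. Hence $\Pr(\tilde\theta_n^{\rm LML}\in L)\to0$. For each $N$, the event that $\tilde\theta_n^{\rm LML}\in L$ for all $n\ge N$ therefore has probability zero.

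*Necessity.* Let $L$ be defined near $Q^*$ by analytic equations $g_i=0$. Each $g_i\circ q$ is analytic and vanishes at $P$. If one of them is not identically zero near $P$, its lowest-order Taylor term gives $(*)$. So if $(*)$ fails, $q$ maps a neighborhood of $P$ into $L$, and $\tilde\theta_n^{\rm LML}\in L$ eventually, w.p.1.

*The case $D=E_P\min_y\rho(X,y)$.* Since $\min_y\rho(x,y)\le D$ for all $x$, equality now holds for all $x$. Distortion balls are then product sets. With $K(x,y)=\mathbf 1\{\rho(x,y)=D\}$ we have
$$R(\mu,Q)=-\sum_x\mu(x)\log Z_Q(x),\qquad \mathcal L_n(Q)=nR(\hat P_n,Q),$$
so Lemma 3 is not needed. The other arguments apply with this $K$, with $R$ in place of $F(\cdot,\cdot,\lambda^*)$, with $M\equiv D$, and with the second term of (6) deleted. ∎

The proof shows that assertions 2 and 3 remain true when $\frac12\log n$ in the penalty is replaced by any $c_n$ with $c_n/\log\log n\to\infty$.

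The same lemmas also treat the exact estimate $\hat\theta_n^{\rm LML}$, whose overfitting is suggested but not proved in [1]. Along the way they give consistency in the present setting. We do not address the consistency theorem of [1] for general sources.

**Theorem 2 (Exact Maximum Likelihood)** *Let $P\in\mathbb S(D)$. All four estimates converge to $Q^*$ w.p.1. If $(*)$ holds with $r=1$ and $g\in C^1$, then $\hat\theta_n^{\rm LML}\notin L_{s^*}$ i.o., w.p.1.*

*Proof.* Identity (10) holds for every $\lambda\ge0$, and $\Gamma\le1$, so $\mathcal L_n(Q)\ge nR(\hat P_n,Q)$. Let $Q_n$ be any of the four estimates. Comparing its criterion with that of $Q^*$ and using (9), we get, w.p.1,
$$R(\hat P_n,Q_n)\le R(\hat P_n,Q^*)+O(n^{-1}\log n)\longrightarrow R(P,Q^*).$$
By (1), $R$ is jointly lower semicontinuous. Every limit point of $Q_n$ therefore minimizes $R(P,\cdot)$, and so $Q_n\to Q^*$.

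Now take $Q_n=\hat\theta_n^{\rm LML}$ and $q_n=q(\hat P_n)$. Eventually, (4) and Lemma 3 give
$$\big|\mathcal L_n(Q)-nR(\hat P_n,Q)-\tfrac12\log n\big|\le C$$
at both $Q=Q_n$ and $Q=q_n$. Hence $R(\hat P_n,Q_n)-R(\hat P_n,q_n)\le2C/n$. (In the boundary case $\mathcal L_n=nR$, both this bound and the first display are immediate.)

By Lemma 2 and continuity, the Hessian in $Q$ is uniformly positive definite near $(P,Q^*)$. Since $q_n$ is a critical point, it follows that $|Q_n-q_n|=O(n^{-1/2})$. Consequently, w.p.1,
$$g(Q_n)=h(\hat P_n-P)+o\big(\sqrt{n^{-1}\log\log n}\big).$$
As $h$ is a nonzero linear form on $T$ and $P$ has full support, $nh(\hat P_n-P)$ is a sum of bounded i.i.d. variables with mean zero and positive variance. By the LIL, $g(Q_n)>0$ i.o., w.p.1. ∎
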